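\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{frontmatter}

\title{Sharp exact penalization and optimal final inexactness in simple bilevel variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex function is minimized over the $\eps$-solutions of a monotone variational inequality in $\R^n$. Bigi and Tomassini replaced this non-convex problem with its Minty relaxation, proved that the relaxation admits a uniform exact penalty parameter, and reached the final inexactness $2D\sqrt{L\eps}$, where $D$ is the diameter of the domain and $L$ the Lipschitz constant of the operator. We prove that uniform exact penalization holds for the non-convex problem itself, for local as well as global minima, with an explicit and sharp threshold. For the Minty relaxation with interior lower level solutions, we find the exact asymptotic value of the least uniform parameter. Then, we solve the non-convex problem globally with final inexactness $\eps+\tau$, using $(O(D\sqrt{L\eps}/\tau))^{n-1}$ evaluations of the operator up to a squared logarithm. A lower bound of the same form holds for all methods, including randomized ones.
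\end{abstract}

\begin{keyword}
Bilevel problem \sep Exact penalization \sep Cutting planes \sep Gap functions \sep Oracle complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

Equilibrium models often have many solutions, and a second criterion is then needed to choose among them. When the equilibria are described by a variational inequality, this leads to the simple bilevel problem
\begin{equation}
\min\{f(x)\mid x\in C,\ \ip{G(x)}{y-x}\ge0\ \ \forall y\in C\},\tag{OPVI}\label{OPVI}
\end{equation}
with a convex objective $f$, a monotone operator $G$ and a convex compact set $C\subset\R^n$. Its constraint has no Slater point. A natural remedy is to accept a violation $\eps>0$, that is, to solve
\begin{equation}
\min\{f(x)\mid x\in C,\ \psi^S(x)\le\eps\},\tag{$\eps$-OPVI}\label{eOPVI}
\end{equation}
where $\psi^S(x)=\max_{y\in C}\ip{G(x)}{x-y}$ is the Stampacchia gap function. We write $f^S(\eps)$ for its optimal value.

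Most algorithms for \eqref{OPVI} and for nested variational inequalities rely on Tikhonov regularization. Rates of convergence are available for projection and extragradient schemes \cite{KY,SY,DMSS} and, lately, for accelerated ones \cite{BCCH}. These results compare the iterates with the exact solutions of the lower level, so they do not address optimality in \eqref{eOPVI}. Cutting planes solve a single variational inequality in polynomial time under monotonicity \cite{NOR}, and even under the Minty condition \cite{AFSZ}, but they provide some $\eps$-solution and not the best one.

Penalizing a gap function in bilevel problems goes back at least to \cite{MZ}. Exact penalization for \eqref{eOPVI} was developed in \cite{BLS} for affine operators, which make $\psi^S$ convex. The closest work to ours is by Bigi and Tomassini \cite{BT}. Since \eqref{eOPVI} may be non-convex for a nonlinear operator, they turn to the Minty gap function and approximate it by cutting planes. They prove by a compactness argument that one finite penalty parameter is exact for all these approximations \cite[Theorem 6]{BT}. If $G$ is $L$-Lipschitz and $C$ has diameter $D$, their algorithms provide, possibly in the limit, a point $\tilde x$ such that
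\begin{equation}\label{BTbound}
f(\tilde x)\le f^S(\eps),\qquad \psi^S(\tilde x)\le 2D\sqrt{L\eps}
\end{equation}
(see \cite[Theorem 9]{BT} and the inequalities after it). The square root arises in going back from the Minty to the Stampacchia gap function, see also \cite{BLSS}.

This paper strengthens both results. First, uniform exact penalization does not require convexity. Any $\rho\ge(\max_Cf-\min_Cf)/\eps$ is exact for all the approximations of both gap functions, and it preserves local minima too. The result extends, with a sharp threshold, to non-convex objectives and to hypomonotone operators. In the setting of \cite[Theorem 6]{BT} we obtain a finer bound, which is asymptotically exact for every instance whose lower level solutions are interior to $C$.

Second, we replace $2D\sqrt{L\eps}$ in \eqref{BTbound} by $\eps+\tau$, for any $0<\tau\le D\sqrt{L\eps}$. Up to a squared logarithm, the algorithm needs
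\[
c^n\big(D\sqrt{L\eps}/\tau\big)^{n-1}
\]
evaluations of $G$, with an absolute constant $c$, and we prove a lower bound of the same form. For instance, in fixed dimension the bound in \eqref{BTbound} can be divided by any constant at a cost of $O(\ln^2(1/\eps))$ evaluations, while a uniform grid requires order $\eps^{-n/2}$. The final inexactness $2\eps$ costs order $\eps^{-(n-1)/2}$ up to logarithms, against $\eps^{-n}$ for the grid. To our knowledge, the complexity of \eqref{eOPVI} had not been determined before. Only evaluations of $G$ are counted, and no claim is made on the cost of the other operations.

Section 2 fixes the setting and the notion of approximate solution. Section 3 contains the results on exact penalization. The algorithms are built and analyzed in Section 4, and Section 5 gives the lower bound.

\section{Bilevel variational problem}

Our assumptions are the following:
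\begin{itemize}
\item[-] \textbf{(A1)} $C\subset\R^n$ is convex and compact, with diameter $D>0$,
\item[-] \textbf{(A2)} $f:\R^n\to\R$ is convex,
\item[-] \textbf{(A3)} $G:C\to\R^n$ is continuous and monotone,
\item[-] \textbf{(A4)} $G$ is $L$-Lipschitz on $C$, and $0<\eps\le LD^2$.
\end{itemize}
The last one is not used in Section 3.

\subsection{General framework and tools}

A variational inequality with a continuous operator on a nonempty convex compact set has a solution \cite[Corollary 2.2.5]{FP}. Under \textbf{(A1)} and \textbf{(A3)}, the solution set $X^*$ of the lower level of \eqref{OPVI} is also convex and compact \cite[Theorem 2.3.5]{FP}. We need two results from convex geometry. The first is due to Gr\"unbaum \cite{Gr} and the second to Milman \cite{Mil} (see also \cite[Chapter 7]{Pi}).

\begin{proposition}\label{grunbaum}
Let $Q\subset\R^d$ be a bounded convex set of positive volume. A convex subset of $Q$ that does not contain the centroid of $Q$ has volume at most $(1-1/e)\vol Q$.
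\end{proposition}

\begin{proposition}\label{milman}
There is an absolute constant $\kappa$ with the following property. For every convex body $W=-W\subset\R^d$ there is an ellipsoid $\mathcal E$ centered at the origin such that each of $W$ and $\mathcal E$ is covered by at most $\kappa^d$ translates of the other.
\end{proposition}

An $h$-net of a set is a subset that comes within distance $h$ of each of its points. A maximal $h$-separated subset is an $h$-net, and the open balls of radius $h/2$ around its points are disjoint. Comparing volumes, $C$ has an $h$-net of at most $(1+2D/h)^n$ points, and a sphere of radius $R\ge h$ in $\R^n$ has an $h$-net of size at most
\begin{equation}\label{net}
\frac{(R+h/2)^n-(R-h/2)^n}{(h/2)^n}\le 2n\,(1+2R/h)^{n-1}.
\end{equation}

\subsection{Inexactness in the lower level}

For a nonempty $B\subseteq C$, consider the continuous functions
\[
\psi^S_B(x):=\sup_{y\in B}\ip{G(x)}{x-y},\qquad
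\psi^M_B(x):=\sup_{y\in B}\ip{G(y)}{x-y}.
\]
The choice $B=C$ gives $\psi^S$ and the Minty gap function $\psi^M$. While $\psi^M_B$ is convex, the sublevel sets of $\psi^S_B$ need not be \cite[Example 1]{BT}. With $\psi$ standing for either $\psi^S_B$ or $\psi^M_B$, we compare the problems
\begin{align}
&\min\{f(x)\mid x\in C,\ \psi(x)\le\eps\},\label{con}\\
&\min\{f(x)+\rho\,(\psi(x)-\eps)^+\mid x\in C\}.\label{pen}
\end{align}
The output of an algorithm is assessed as in \eqref{BTbound}.

\begin{definition}
A point $x\in C$ is an \emph{$(\eps,\tau)$-solution} if $f(x)\le f^S(\eps)$ and $\psi^S(x)\le\eps+\tau$.
\end{definition}

The point $\tilde x$ of \cite{BT} also satisfies $f(\tilde x)\le f^M(\eps)$, where $f^M(\eps)\le f^S(\eps)$ is the optimal value of \eqref{con} for $\psi=\psi^M$. With this reference value, no method can improve the final inexactness, as the next example shows. This is why we use $f^S(\eps)$.

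\begin{example}
Let $C=[-D,0]$, $f(x)=-x$ and $G(x)=Lx+2\sqrt{L\eps}$. Since $\psi^M(0)\le\eps$, the only point of $C$ with $f(x)\le f^M(\eps)$ is $x=0$, and $\psi^S(0)=2D\sqrt{L\eps}$.
\end{example}

\section{Uniform exact penalization}

In the first two results monotonicity can be weakened to
\begin{equation}\label{hypo}
\ip{G(x)-G(y)}{x-y}\ge-\mu\|x-y\|^2\qquad\forall x,y\in C,
\end{equation}
for some $\mu\ge0$. The key fact is that $\psi^S_B$ can be decreased at the same rate as a convex function with a Slater point. For differentiable monotone operators, the infinitesimal decrease of $\psi^S$ along best response directions is known \cite{Ma,HS}. Taking an implicit step allows any step length and needs no derivatives.

\begin{proposition}\label{descent}
Suppose \textbf{(A1)} holds and $G$ is continuous and satisfies \eqref{hypo}. Let $\psi$ be $\psi^S_B$ or $\psi^M_B$. For all $x\in C$ and $t\in(0,1]$ there is $y\in C$ such that $x_t:=x+t(y-x)$ satisfies
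\[
\psi(x_t)\le(1-t)\psi(x)+t\mu D^2 .
\]
\end{proposition}

\begin{proof}
Let $\psi=\psi^S_B$. This function does not change if $B$ is replaced by its closed convex hull, so we can take $B$ convex and compact. Let $y$ solve the variational inequality on $B$ with the operator $y\mapsto G(x+t(y-x))$. Then $y$ minimizes $\ip{G(x_t)}{\cdot}$ over $B$, whence
\[
\psi(x_t)=\ip{G(x_t)}{x_t-y}=(1-t)\ip{G(x_t)}{x-y}.
\]
Since $x-x_t=t(x-y)$, inequality \eqref{hypo} gives
\[
\ip{G(x_t)}{x-y}\le\ip{G(x)}{x-y}+t\mu D^2\le\psi(x)+t\mu D^2,
\]
and the claim follows.

If $\psi=\psi^M_B$, let $y$ solve the variational inequality for $G$ on $C$. By \eqref{hypo}, every $z\in C$ satisfies $\ip{G(z)}{y-z}\le\ip{G(y)}{y-z}+\mu D^2\le\mu D^2$. Hence $\psi(y)\le\mu D^2$, and the convexity of $\psi$ concludes the proof.\qed
\end{proof}

We can now argue as in Robinson's error bound \cite{Ro} and in the exact penalty principle \cite{Ye}. Set
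\[
\Delta:=\sup\Big\{\frac{f(x+t(y-x))-f(x)}{t}\ \Big|\ x,y\in C,\ t\in(0,1]\Big\}.
\]
This number is finite if $f$ is Lipschitz on $C$, and it equals $\max_Cf-\min_Cf$ under \textbf{(A2)}.

\begin{theorem}\label{exact}
Suppose \textbf{(A1)} holds, $f$ is Lipschitz on $C$, and $G$ is continuous and satisfies \eqref{hypo}. Let $\eps>\mu D^2$ and $\rho>0$ satisfy
\begin{equation}\label{threshold}
\rho\,(\eps-\mu D^2)\ge\Delta .
\end{equation}
Then, for every nonempty $B\subseteq C$ and for both $\psi=\psi^S_B$ and $\psi=\psi^M_B$, problems \eqref{con} and \eqref{pen} have the same local minimum points and the same global minimum points.
\end{theorem}

\begin{proof}
Let $\Phi$ be the objective of \eqref{pen}. Take $x\in C$ with $\psi(x)>\eps$ and set
\[
\bar t:=\frac{\psi(x)-\eps}{\psi(x)-\mu D^2}\in(0,1).
\]
For $t\in(0,\bar t\,]$, Proposition \ref{descent} provides $x_t\in C$ with $\|x_t-x\|\le tD$ and
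\[
(\psi(x_t)-\eps)^+\le\psi(x)-\eps-t(\psi(x)-\mu D^2).
\]
In particular, $x_{\bar t}$ is feasible for \eqref{con}. Moreover, \eqref{threshold} gives
\[
\Phi(x_t)\le\Phi(x)+t\big(\Delta-\rho(\psi(x)-\mu D^2)\big)<\Phi(x).
\]
Letting $t\downarrow0$, we see that $x$ is not a local minimum point of \eqref{pen}. Since $\Phi=f$ at feasible points, every local (global) minimum point of \eqref{pen} is a local (global) minimum point of \eqref{con}.

Conversely, let $x^*$ be a global minimum point of \eqref{con}. Every infeasible $x\in C$ satisfies $\Phi(x)>f(x_{\bar t})\ge f(x^*)=\Phi(x^*)$, so $x^*$ solves \eqref{pen}. If $x^*$ is only a local minimum point, the same inequalities hold for the infeasible $x$ close to $x^*$. Indeed, the continuity of $\psi$ gives $\bar t\to0$, hence $x_{\bar t}\to x^*$, as $x\to x^*$.\qed
\end{proof}

Condition \eqref{threshold} cannot be weakened.

\begin{example}
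Let $C=B=[0,1]$, $f(x)=-\Delta x$ and $G(x)=g-\mu x$ with $g>\mu+\eps$. Then $\psi^S(x)=x(g-\mu x)$, the point $x=1$ is infeasible, and $\Phi'(1)=\rho(g-2\mu)-\Delta$. Whenever \eqref{threshold} fails, this derivative is negative for $g$ close to $\mu+\eps$, so that $x=1$ is a local minimum point of \eqref{pen}.
\end{example}

For the Minty approximations we can go beyond worst case sharpness. Let $\rho_B(\eps)$ be the infimum of the $\rho_0>0$ such that, with $\psi=\psi^M_B$, all the solutions to \eqref{pen} solve \eqref{con} whenever $\rho\ge\rho_0$. Theorem 6 in \cite{BT} states that $\sup_B\rho_B(\eps)$ is finite. Using the directional derivative of $f$, define
\[
\Gamma:=\sup_{x\in C}\ \min_{y\in X^*}f'(x;y-x).
\]
Taking for $x$ a solution to \eqref{OPVI} shows that $\Gamma\ge0$.

\begin{theorem}\label{asympt}
Under \textbf{(A1)-(A3)}, every $\eps>0$ satisfies $\sup_B\rho_B(\eps)\le\Gamma/\eps$. If $X^*\subset\operatorname{int}C$, then
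\[
\lim_{\eps\downarrow0}\ \eps\sup_{B}\rho_B(\eps)=\Gamma .
\]
\end{theorem}

\begin{proof}
Let $x$ solve \eqref{pen} with $\rho>0$ and $\psi^M_B(x)>\eps$. Any $y\in X^*$ satisfies $\psi^M_B(y)\le0$. Hence, optimality and convexity give
\[
0\le f'(x;y-x)+\rho\big(\psi^M_B(y)-\psi^M_B(x)\big)\le f'(x;y-x)-\rho\,\psi^M_B(x).
\]
Minimizing over $y$ yields $\rho\eps<\Gamma$. Thus, for $\rho\ge\Gamma/\eps$ all the solutions to \eqref{pen} are feasible for \eqref{con}, and therefore they solve it.

For the limit we can suppose $\Gamma>0$. Fix $\alpha\in(0,\Gamma)$. Since $f'(x;\cdot)$ is the support function of $\partial f(x)$, the minimax theorem provides $x\in C$ and $\xi\in\partial f(x)$ such that $X^*$ lies in the open set
\[
O:=\{y\in\operatorname{int}C\mid\ip{\xi}{y-x}>\alpha\}.
\]
Let $y_\eps$ solve the variational inequality for $G+\eps\xi/\alpha$ on $C$. All the cluster points of $y_\eps$ as $\eps\downarrow0$ belong to $X^*$, so $y_\eps\in O$ for all small $\eps$. Being interior to $C$, this point satisfies $G(y_\eps)=-\eps\xi/\alpha$. With $B=\{y_\eps\}$ and $\rho=\alpha/\eps$ we get
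\[
\psi^M_B(x)=\frac{\eps}{\alpha}\ip{\xi}{y_\eps-x}>\eps,\qquad \xi+\rho\,G(y_\eps)=0 .
\]
So zero is a subgradient of the convex objective of \eqref{pen} at the infeasible point $x$, and $\rho_B(\eps)\ge\alpha/\eps$. As $\alpha<\Gamma$ is arbitrary, the limit follows.\qed
\end{proof}

Convexity gives $\Gamma\le\min_{X^*}f-\min_Cf$, and the right-hand side is the constant provided by the classical Slater bound on multipliers (see, e.g., \cite{NO}). The inequality can be strict: if $X^*$ is a singleton and $f(x)=\|x-a\|^2$ with $a\in C$, then $\Gamma$ is half of that constant.

\section{Algorithms}

Throughout this section \textbf{(A1)-(A4)} hold and $0<\tau\le D\sqrt{L\eps}$. Let $\bar G\ge LD$ be an upper bound for $\|G\|$ on $C$, which is available after one evaluation, and let $V$ be the closed ball of radius $\bar G$ around the origin. Set
\[
K:=\frac{D\sqrt{L\eps}}{\tau},\quad
\Lambda:=\ln\Big(2+\frac{\bar GD}{\tau}\Big),\quad
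h:=\frac{\tau}{8D\sqrt L},\quad
\lambda:=\frac{\tau}{4LD^2},
\]
so that $K\ge1$ and $\lambda\le1/4$. We can suppose that $C$ contains the origin and has nonempty interior. Otherwise, we translate $C$, work in its linear span and project $G$ onto this span. The gap functions are not affected and the dimension does not increase.

We search for the pair $(z,G(z))$ rather than for $z$ alone. On $\R^d$, with $d=2n$, define
\[
q(z,w):=\ip{w}{z},\quad m(w):=\min_{y\in C}\ip{w}{y},\quad \gamma(z,w):=q(z,w)-m(w).
\]
Then $\psi^S(z)=\gamma(z,G(z))$. Since $m$ is concave, the only non-convex term in $\gamma$ is the quadratic form $q$, which has signature $(n,n)$. Following an idea from indefinite quadratic programming \cite{Va}, we linearize its convex part at the points of a net. Splitting $q$ in this way also underlies Minty's parametrization of monotone operators \cite{Min}.

Two facts keep the net small. In suitable coordinates, which Algorithm \ref{alg1} finds, the feasible pairs lie in a number of balls of radius $4\sqrt\eps$ that depends only on $n$. Moreover, Proposition \ref{descent} allows placing the net only on the boundaries of these balls.

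The first fact rests on the inequality
\begin{equation}\label{diam}
q(p-p')=\ip{w}{z-z'}+\ip{w'}{z'-z}\le\gamma(p)+\gamma(p'),
\end{equation}
valid for $p=(z,w)$ and $p'=(z',w')$ in $C\times\R^n$. Given $y\in C$ and a finite set of cuts $B\subset C$, consider the convex function and the convex compact set
\begin{align*}
c_y(z,w)&:=\ip{G(y)}{z-y}+\ip{w}{y}-m(w),\\
Q_B&:=\{p\in C\times V\mid c_y(p)\le2\eps\ \ \forall y\in B\}.
\end{align*}

\begin{algorithm}[h]
\caption{}\label{alg1}
\begin{algorithmic}[1]
\State $B=\emptyset$
\Loop
\State Find $p_0$ such that $W=(Q_B-p_0)\cap(p_0-Q_B)$ has $\vol W\ge2^{-d}\vol Q_B$
\If{$\gamma\le2\eps$ on $p_0+W/2$}
\State \textbf{return} $Q_B$ and $W$
\EndIf
\State Take $(z,w)\in p_0+W/2$ with $\gamma(z,w)>2\eps$, evaluate $G(z)$, add $z$ to $B$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{coordinates}
Algorithm \ref{alg1} stops after at most $2d\,4^d\ln(\bar GD/\eps)$ evaluations of $G$. With no further evaluations, its output yields a linear map $P:\R^{d}\to\R^n$ and at most $(6\kappa^2)^d$ closed balls of radius $4\sqrt\eps$ in $\R^n$ such that:
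\begin{enumerate}
\item[(i)] the function $p\mapsto q(p)-\|Pp\|^2$ is concave,
\item[(ii)] $P(0,\nu)\ne0$ for every $\nu\ne0$,
\item[(iii)] $P(z,G(z))$ lies in one of the balls whenever $z\in C$ and $\psi^S(z)\le\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Monotonicity gives
\[
c_y(z,G(z))=\ip{G(y)-G(z)}{z-y}+\psi^S(z)\le\psi^S(z).
\]
Thus, $Q_B$ contains all the pairs $(z,G(z))$ in (iii). Moreover, $c_y\le0$ at $(x^*,G(x^*))$ for $x^*\in X^*$, while $c_y\le2\bar GD$ on $C\times V$. By convexity, $Q_B$ contains the image of $C\times V$ under the homothety with this center and ratio $\eps/(\bar GD)\le1$. Hence,
\begin{equation}\label{volume}
\vol Q_B\ge\big(\eps/(\bar GD)\big)^d\vol(C\times V)>0 .
\end{equation}

The point $p_0$ at line 3 exists. Indeed, by Fubini's theorem the function $p\mapsto\vol(Q_B\cap(2p-Q_B))$ has integral $2^{-d}(\vol Q_B)^2$, and it vanishes outside $Q_B$.

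Let $p=(z,w)$ be chosen at line 7. Since $c_z(p)=\gamma(p)>2\eps$, the new convex set $Q_{B\cup\{z\}}$ does not contain $p$, so it contains no two points that are symmetric about $p$. Therefore, it misses at least half of the volume of $p+W/2\subseteq p_0+W\subseteq Q_B$. Each cut thus removes a fraction at least $4^{-d}/2$ of the volume, and \eqref{volume} gives the bound on the number of cuts.

Consider now the final sets. For $p\in W$, applying \eqref{diam} to $p_0\pm p/2$ gives
\begin{equation}\label{qW}
q(p)\le4\eps .
\end{equation}
Take a maximal family of disjoint sets $p_i+W/2$ with $p_i\in Q_B$. They lie in $Q_B+(Q_B-p_0)/2$, whose volume is $(3/2)^d\vol Q_B$, so there are at most $6^d$ of them. By maximality, the sets $p_i+W$ cover $Q_B$. If $\mathcal E$ is the ellipsoid of Proposition \ref{milman} for $W$, then $Q_B$ is covered by at most $(6\kappa)^d$ translates of $\mathcal E$.

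Choose linear coordinates $\zeta_1,\dots,\zeta_d$ in which $\mathcal E$ is the unit ball and
\[
q=\sum_{i\le n}a_i^2\zeta_i^2-\sum_{i>n}a_i^2\zeta_i^2,\qquad a_i>0 .
\]
Define $Pp:=(a_1\zeta_1,\dots,a_n\zeta_n)$. Property (i) is immediate. Property (ii) holds because $q$ is negative definite on $\ker P$, while $q(0,\nu)=0$.

Finally, let $H$ be the subspace where $\zeta_i=0$ for all $i>n$, so that $P\mathcal E=P(\mathcal E\cap H)$. Cover $\mathcal E$ by at most $\kappa^d$ translates of $W$. If $p,p'\in H$ lie in the same translate, then $p-p'\in 2W\cap H$, and \eqref{qW} gives
\[
\|Pp-Pp'\|^2=q(p-p')\le16\eps .
\]
Hence, $P\mathcal E$ is covered by at most $\kappa^d$ balls of radius $4\sqrt\eps$, and $PQ_B$ by at most $(6\kappa^2)^d$ such balls. This proves (iii).\qed
\end{proof}

Let $U$ be the union of $h$-nets of the spheres that bound these balls. Since $4\sqrt\eps/h=32K$, by \eqref{net} we can ensure
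\begin{equation}\label{sizeU}
|U|\le 2n\,(6\kappa^2)^{2n}(65K)^{n-1}.
\end{equation}

The next task is to look for a feasible point of \eqref{eOPVI} in a given nonempty convex compact set $F\subseteq C$. Let $\sigma_F(\nu):=\max_{z\in F}\ip{\nu}{z}$. We add a variable $s$, which stands for $q(z,w)$, and work in the bounded convex set
\[
Z:=\{(z,w,s)\in F\times V\times\R\mid -\bar GD\le s\le m(w)+\eps\}.
\]
Let $T_*$ be the set of points of $Z$ with $s\le m(w)$. For $u\in U$, let $T_u$ be the set of points of $Z$ for which some $\nu\in\R^n$ satisfies
\begin{equation}\label{Tu}
s+\sigma_F(\nu)\le q(z,w+\nu)-\|P(z,w+\nu)-u\|^2+h^2 .
\end{equation}
Denote by $\mathcal T(F)$ the family formed by $T_*$ and all the sets $T_u$.

\begin{proposition}\label{cells}
Every $T\in\mathcal T(F)$ is convex, and its points satisfy
\begin{equation}\label{slack}
s\le m(w)+\eps,\qquad s\le\ip{w}{z}+h^2 .
\end{equation}
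If $\min_F\psi^S\le\eps$, then some $T\in\mathcal T(F)$ contains a point of the form $(z,G(z),\ip{G(z)}{z})$.
\end{proposition}

\begin{proof}
The set $T_*$ is convex since $m$ is concave. By Proposition \ref{coordinates}(i), inequality \eqref{Tu} defines a convex set in $(z,w,s,\nu)$, so $T_u$ is convex as well. The first inequality in \eqref{slack} holds on $Z$. The second follows from $m(w)\le\ip{w}{z}$ for $T_*$, and from $\sigma_F(\nu)\ge\ip{\nu}{z}$ for $T_u$.

Let $z$ minimize $\psi^S$ over $F$, with $\psi^S(z)\le\eps$, and set $w=G(z)$ and $s=\ip{w}{z}$. Since $0\in C$, we have $(z,w,s)\in Z$. If $\psi^S(z)=0$, this point belongs to $T_*$.

If $\psi^S(z)>0$, Proposition \ref{descent} with $\mu=0$ provides points arbitrarily close to $z$ with a smaller value of $\psi^S$. Thus $z\notin\operatorname{int}F$, and there is $\nu_0\ne0$ with $\sigma_F(\nu_0)=\ip{\nu_0}{z}$. By Proposition \ref{coordinates}(ii)-(iii), the ray $\{P(z,w+t\nu_0)\mid t\ge0\}$ starts in one of the balls and has a nonzero direction, so it meets the boundary of that ball. Hence, there are $t\ge0$ and $u\in U$ such that $\nu=t\nu_0$ satisfies $\|P(z,w+\nu)-u\|\le h$. As $s+\sigma_F(\nu)=q(z,w+\nu)$, inequality \eqref{Tu} holds and $(z,w,s)\in T_u$.\qed
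\end{proof}

Each $T$ is explored by the method of centers of gravity (see \cite{NY}), with volumes and centroids taken in the affine hull of $T$. The cuts are given by the affine functions
\[
\ell_y(z,w,s):=\ip{G(y)}{z-y}+\ip{w}{y}-s,\qquad y\in C,
\]
which describe the epigraph of the Fitzpatrick function of $G$ \cite{Fi}. The point $y$ is chosen as in \cite[Proposition 8]{BT}, but with a step length that depends on $\tau$ instead of $\eps$.

\begin{algorithm}[h]
\caption{}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{input:} a nonempty convex compact set $F\subseteq C$
\For{$T\in\mathcal T(F)$}
\State $B=\emptyset$
\While{some point of $T$ satisfies $\ell_y\le0$ for all $y\in B$}
\State $(z,w,s)=$ centroid of $T^B:=\{p\in T\mid\ell_y(p)\le3h^2\ \ \forall y\in B\}$
\If{$\psi^S(z)\le\eps+\tau/2$}
\State \textbf{return} $z$
\EndIf
\State Take $\bar y\in\arg\max\{\ip{G(z)}{z-y}\mid y\in C\}$, add $z+\lambda(\bar y-z)$ to $B$
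\EndWhile
\EndFor
\State \textbf{return} failure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{test}
Algorithm \ref{alg2} stops after $O(n\Lambda|U|)$ evaluations of $G$. Either it returns $z\in F$ with $\psi^S(z)\le\eps+\tau/2$, or it reports failure, in which case $\min_F\psi^S>\eps$.
\end{proposition}

\begin{proof}
Suppose that $y=z+\lambda(\bar y-z)$ is added at line 9. Lipschitz continuity gives
\[
\ip{G(y)}{z-y}=\lambda\ip{G(y)}{z-\bar y}\ge\lambda\psi^S(z)-\lambda^2LD^2 .
\]
The centroid belongs to $T$, so \eqref{slack} gives
\[
\ip{w}{y}-s=(1-\lambda)(\ip{w}{z}-s)+\lambda(\ip{w}{\bar y}-s)\ge-h^2-\lambda\eps .
\]
Adding the two inequalities and using $\psi^S(z)>\eps+\tau/2$, we obtain
\[
\ell_y(z,w,s)>\lambda\tau/2-\lambda^2LD^2-h^2=3h^2 .
\]
Thus, the centroid is cut off. If $T$ is a single point, the loop ends. Otherwise, by Proposition \ref{grunbaum}, the volume of $T^B$ is multiplied by at most $1-1/e$.

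On the other hand, $\ell_y\le3\bar GD$ holds on $Z$ for every $y\in C$. As long as a point as in line 4 exists, $T^B$ contains the image of $T$ under the homothety with that center and ratio $\vartheta:=h^2/(\bar GD)\le1$. Hence, $\vol T^B\ge\vartheta^{2n+1}\vol T$. Since $1/\vartheta\le(8\bar GD/\tau)^2$, the while loop makes $O(n\Lambda)$ passes for each $T$, and each pass needs at most two evaluations.

Finally, suppose $\min_F\psi^S\le\eps$. By Proposition \ref{cells}, some $T$ contains a point $(z^*,G(z^*),\ip{G(z^*)}{z^*})$. At this point $\ell_y$ equals $\ip{G(y)-G(z^*)}{z^*-y}\le0$ for every $y\in C$. Therefore, the while loop for this $T$ can end only at line 7, and failure is not reported.\qed
\end{proof}

It remains to run a bisection over the sublevel sets of $f$. We choose the levels so that no error is left in the objective and the cost does not depend on $f$. Let $r:=\tau/(4\bar G)$, and let $A$ be an $(r/3)$-net of $C$ with $|A|\le(1+6D/r)^n$. Let $t_0<\dots<t_J$ be the distinct numbers among $\min_Cf$, $\max_Cf$ and
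\[
t(a):=\min\{f(x)\mid x\in C,\ \|x-a\|\le2r/3\},\qquad a\in A.
\]
Set $F_j:=\{x\in C\mid f(x)\le t_j\}$.

\begin{algorithm}[h]
\caption{}\label{alg3}
\begin{algorithmic}[1]
\State Run Algorithm \ref{alg1} and build $P$ and $U$
\State $i=-1$, $j=J$, $z=$ output of Algorithm \ref{alg2} on $F_J=C$
\While{$j-i>1$}
\State Run Algorithm \ref{alg2} on $F_k$ with $k=\lfloor(i+j)/2\rfloor$
\State If it fails, set $i=k$. Otherwise, set $j=k$ and replace $z$ by its output
\EndWhile
\State \textbf{return} $\tilde x\in\arg\min\{f(x)\mid x\in C,\ \|x-z\|\le r\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Suppose \textbf{(A1)-(A4)} hold and $0<\tau\le D\sqrt{L\eps}$. Algorithm \ref{alg3} returns a point $\tilde x\in C$ such that
\[
\psi^S(\tilde x)\le\eps+\tau,\qquad
f^S(\eps)-\frac{\tau\Delta}{\eps+\tau}\le f(\tilde x)\le f^S(\eps).
\]
For an absolute constant $c$, the number of evaluations of $G$ is at most
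\[
c^n\Big(\frac{D\sqrt{L\eps}}{\tau}\Big)^{n-1}\ln^2\Big(2+\frac{\bar GD}{\tau}\Big).
\]
\end{theorem}

\begin{proof}
The call at line 2 does not fail, because $\min_C\psi^S=0$. At the end of the loop we have $i=j-1$, $z\in F_j$ and $\psi^S(z)\le\eps+\tau/2$. The function $\psi^S$ is Lipschitz on $C$ with constant $\bar G+LD\le2\bar G$, so $\psi^S(\tilde x)\le\psi^S(z)+2\bar Gr\le\eps+\tau$.

If $z$ minimizes $f$ over $C$, then $f(\tilde x)\le f^S(\eps)$ is clear. Otherwise, $j\ge1$ and Algorithm \ref{alg2} has failed on $F_{j-1}$, so that $t_{j-1}<f^S(\eps)$ by Proposition \ref{test}. Take $a\in A$ with $\|a-z\|\le r/3$. The ball of radius $2r/3$ around $a$ is a neighborhood of $z$, and by convexity $z$ is not a local minimum point of $f$ on $C$. Hence $t(a)<f(z)\le t_j$, which forces $t(a)\le t_{j-1}$. Since that ball lies within distance $r$ of $z$, we get $f(\tilde x)\le t(a)<f^S(\eps)$.

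For the lower estimate, apply Proposition \ref{descent} at $\tilde x$ with $t=\tau/(\eps+\tau)$. The resulting point is feasible for \eqref{eOPVI}, and its value is at most $f(\tilde x)+t\Delta$.

As for the cost, $\eps\ge\tau^2/(LD^2)$ gives $\ln(\bar GD/\eps)\le2\Lambda$, so Algorithm \ref{alg1} needs $O(n16^n\Lambda)$ evaluations. Algorithm \ref{alg2} is called $O(\ln(J+2))=O(n\Lambda)$ times. Proposition \ref{test} and \eqref{sizeU} complete the proof.\qed
\end{proof}

Exact feasibility can be obtained in the same way. Given $\theta\in(0,1/2]$, run Algorithm \ref{alg3} with $(1-\theta)\eps$ in place of $\eps$ and with $\tau=\theta\eps$. The output is feasible for \eqref{eOPVI}. Proposition \ref{descent} with $t=\theta$, applied at a solution to \eqref{eOPVI}, shows that its value is at most $f^S((1-\theta)\eps)\le f^S(\eps)+\theta\Delta$.

\section{Lower bounds}

Consider any method that knows $C$, $f$, $L$, $\eps$ and $\tau$ and learns about $G$ only by evaluating it. The method can be adaptive and randomized, and it can evaluate $G$ anywhere in $\R^n$. We use the classical device of hiding a bump in one of many disjoint regions \cite{NY}. Here, a term of order $\eps$ in the operator is enough to keep it monotone in the presence of a bump with slope $\sqrt\eps$.

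\begin{theorem}\label{lower}
Let $n\ge2$, $0<\eps\le LD^2/256$ and $0<\tau\le D\sqrt{L\eps}/16$. There are a convex compact set $C\subset\R^n$ of diameter $D$ and a linear function $f$ with the following property. If a method returns an $(\eps,\tau)$-solution with probability at least $2/3$ for every monotone $L$-Lipschitz operator $G:\R^n\to\R^n$ with $\|G\|\le LD$ on $C$, then on one such operator its expected number of evaluations is at least
\[
\frac13\Big(\frac{D\sqrt{L\eps}}{16\,\tau}\Big)^{n-1}.
\]
\end{theorem}

\begin{proof}
Rescaling the variables and the operator multiplies $LD^2$ and the gap function by the same factor. Thus, we can suppose $L=2$ and $D=2\sqrt2$, so that $\eps\le1/16$ and $\tau\le\sqrt\eps/4$. Write $x=(s,v)\in\R\times\R^{n-1}$ and take
\[
C=\{(s,v)\mid|s|\le1,\ \|v\|\le1\},\qquad f(s,v)=-s .
\]
Let $\delta:=2\tau/\sqrt\eps$, and let $v_1,\dots,v_M$ be a maximal $2\delta$-separated subset of the unit ball of $\R^{n-1}$. Comparing volumes gives
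\[
M\ge(2\delta)^{-(n-1)}=\big(D\sqrt{L\eps}/(16\tau)\big)^{n-1}.
\]
Set $\beta_0:=0$ and
\[
\beta_j(v):=\sqrt\eps\,(\delta-\|v-v_j\|)^+\quad(j\ge1),\qquad
b(v):=\frac\eps2\min\{\|v\|^2+\|v\|,2\}.
\]
For $j=0,\dots,M$, consider the operator
\[
G_j(s,v):=\Big(g_j(s,v),\frac\eps2v\Big),\qquad g_j(s,v):=s+\eps-b(v)-\beta_j(v).
\]
The function $b+\beta_j$ is Lipschitz with constant $3\eps/2+\sqrt\eps\le\sqrt{2\eps}$. Therefore,
\[
\ip{G_j(x)-G_j(x')}{x-x'}\ge\Big(|s-s'|-\sqrt{\eps/2}\,\|v-v'\|\Big)^2\ge0 .
\]
Moreover, $G_j$ is Lipschitz with constant $(1+2\eps+\eps^2/4)^{1/2}\le2$, and $\|G_j\|\le2\le LD$ on $C$. Its gap function on $C$ is
\[
\psi^S_j(s,v)=s\,g_j(s,v)+|g_j(s,v)|+b(v).
\]

Let $j=0$. If $s>0$, then $g_0>0$ and $\psi^S_0\ge g_0+b=s+\eps$. Hence, every $(\eps,\tau)$-solution for $G_0$ has $s\le\tau$.

Let $j\ge1$ and $\omega:=\eps-b(v_j)\in[0,\eps]$. By continuity, there is $s_j\in(\tau,2\tau]$ such that $s_j+\omega s_j/(1+s_j)=2\tau$. Since $\beta_j(v_j)=2\tau$, we get $g_j(s_j,v_j)=\omega/(1+s_j)\ge0$, and so $\psi^S_j(s_j,v_j)=\eps$. Thus $f^S(\eps)\le-s_j$, and every $(\eps,\tau)$-solution for $G_j$ has $s>\tau$.

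It follows that the output has $s\le\tau$ with probability at least $2/3$ on $G_0$, and at most $1/3$ on $G_j$. With the same random choices, the two runs coincide unless the run on $G_0$ makes an evaluation in the set $\{(s,v)\mid\|v-v_j\|<\delta\}$. This event must then have probability at least $1/3$ for each $j\ge1$. These $M$ sets are disjoint, so the expected number of evaluations on $G_0$ is at least $M/3$.\qed
\end{proof}

Since $c^n\le(c^2)^{n-1}$ for $c\ge1$ and $n\ge2$, Theorems \ref{upper} and \ref{lower} differ only by an absolute constant in the base and by the factor $\Lambda^2$. Up to a constant times $\Lambda^{2/(n-1)}$, the least excess $\tau$ that can be guaranteed with $N$ evaluations is therefore $D\sqrt{L\eps}\,N^{-1/(n-1)}$, in the range covered by both theorems.

\section*{Conclusions}

Inexactness in the lower level is enough for uniform exact penalization of the Stampacchia formulation, although this formulation is not convex. The descent property behind this result also saves one dimension in a global algorithm, whose number of evaluations is optimal up to the factors described above.

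The algorithm is a theoretical one, since it uses centroids, Milman's ellipsoid and a non-convex search in Algorithm \ref{alg1}. A version with cheap iterations is still to be devised. We also do not know whether the factor $\Lambda^2$ can be replaced by an additive term, nor how the least uniform penalty parameter of Theorem \ref{asympt} behaves when $X^*$ meets the boundary of $C$.

\end{document}
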